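# A SHORT PROOF OF THE RESIDUAL BOUND FOR ITERATIVELY CONSTRUCTED FSAI PRECONDITIONERS

Claude

*Autonomous unpublished manuscript*

*This paper gives a short proof of the Yeremin–Kolotilina–Nikishin bound for the Frobenius residual of a factorized sparse approximate inverse (FSAI) preconditioner computed by local PCG iterations. As in the original theorem, the coefficient matrix and the local preconditioners are symmetric positive definite, the lower triangular sparsity pattern is fixed, and the arithmetic is exact. Both sides of the bound follow from one estimate for the derivative of a scalar function. The constant 4 in the bound is shown to be best possible. Bibliography: 9 titles.*

## 1. Introduction

This paper concerns FSAI preconditionings [4, 5] of a symmetric positive-definite (SPD) matrix $A=LL^T$. The FSAI preconditioner $G\approx L^{-1}$ is obtained by solving one local linear system for each row and then applying the Jacobi scaling. Yeremin, Kolotilina, and Nikishin [9] analyzed the matrices $H$ that result when the local systems are solved approximately by the preconditioned conjugate gradient (PCG) method. Their main theorem on this construction [9, Theorem 3.2] states that the excess
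$$\|I-HL\|_F^2-\|I-GL\|_F^2$$
is nonnegative and does not exceed an explicitly weighted sum of the local PCG error bounds. Our purpose is to prove this theorem more simply, with the same hypotheses and constants.

The obstacle is that PCG controls the error before the scaling, whereas the residual is measured after it. In [9], the two are connected through the scaled error $E=G-H$. The excess is expressed in terms of $E$ (Lemma 3.1 there), and $E$ is then compared with the unscaled error (Lemmas 3.2 and 3.3). This comparison uses an extremal property of the diagonal of $G$ (Lemma 2.1). The nonnegativity of the excess is taken from a separate optimality theorem (Theorem 2.1).

Our proof uses neither the scaled error nor any previously established optimality of $G$. The squared residual of a row is an explicit function of one number, the squared $A$-norm of its unscaled error. The derivative of this function is positive, which gives the lower bound, and is largest at zero, which gives the upper bound. The two elementary identities that produce the function are known: they appear in [9, (3.10) and (3.18)], and the resulting monotonicity is noted in [9, Remark 3.1]. We rederive them below. Our contribution is the observation that they make the rest of the above chain unnecessary.

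Related row-by-row arguments occur in later work. Janna, Ferronato, and their coauthors [1, 2] base adaptive and iterative FSAI algorithms on expressing Kaporin's functional through quadratic forms in the rows. Optimality of the exact factor is proved in [7] for the Kullback–Leibler divergence and in [3] for Kaporin's functional. In [8, Lemma 1], the energy norm of the error in an inexact row is used to control its diagonal entry. We know of no proof of the residual bound itself other than that in [9].

The complete proof is given in Sec. 2, together with an example showing that the constant is sharp. Section 3, which is not needed for this proof, applies the same reasoning to Kaporin's functional and to the optimality and comparison theorems of [9].

## 2. The residual of approximate FSAI preconditioners

Let $A=LL^T$ be a real $n\times n$ SPD matrix, where $L=(\ell_{ij})$ is lower triangular and $\ell_{ii}>0$. For a row vector $x$, put
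$$\|x\|_A=(xAx^T)^{1/2}=\|xL\|_2 .$$
The $i$th row of a matrix $X$ is denoted by $X_{i*}$. Fix a set $S$ such that
$$\{(i,j): i<j\}\subseteq S\subseteq\{(i,j): i\ne j\},$$
and put $J_i=\{j\ne i:(i,j)\notin S\}$. A matrix has *pattern* $S$ if it vanishes at all positions in $S$. We call it *admissible* if, in addition, all its diagonal entries equal 1.

The *Jacobi scaling* of an admissible matrix $\widetilde H$ is the matrix $H=(h_{ij})$ with rows
$$H_{i*}=\widetilde H_{i*}\big/\|\widetilde H_{i*}\|_A . \tag{2.1}$$
The exact FSAI preconditioner $G=(g_{ij})$ is the Jacobi scaling of the admissible matrix $\widetilde G$ defined by
$$(\widetilde GA)_{ij}=0,\qquad j\in J_i,\quad i=1,\dots,n. \tag{2.2}$$
For $J_i\neq\emptyset$, condition (2.2) says that the row $z_i=\widetilde G[\{i\},J_i]$ solves the local system
$$z_iA_i=-A[\{i\},J_i],\qquad A_i=A[J_i,J_i]. \tag{2.3}$$
Since $A_i$ is SPD, $\widetilde G$ exists and is unique. By (2.1), $\|\widetilde G_{i*}\|_A=g_{ii}^{-1}$.

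The following lemma contains everything in the proof that is specific to FSAI.

**Lemma 2.1.** *Let $H$ be the Jacobi scaling of an admissible matrix $\widetilde H$, and let $\varepsilon_i=\|\widetilde H_{i*}-\widetilde G_{i*}\|_A^2$. Then*
$$0\le\|I-HL\|_F^2-\|I-GL\|_F^2\le\sum_{i=1}^n g_{ii}^3\,\ell_{ii}\,\varepsilon_i . \tag{2.4}$$

*Proof.* The row $\widetilde H_{i*}-\widetilde G_{i*}$ is supported on $J_i$, where $\widetilde G_{i*}A$ vanishes. Hence it is $A$-orthogonal to $\widetilde G_{i*}$, and
$$h_{ii}^{-2}=\|\widetilde H_{i*}\|_A^2=g_{ii}^{-2}+\varepsilon_i . \tag{2.5}$$
The rows of $HL$ have unit Euclidean length, and its diagonal entries are $h_{ii}\ell_{ii}$ because both factors are lower triangular. Therefore,
$$\|I-HL\|_F^2=2n-2\operatorname{tr}HL=\sum_{i=1}^n f_i(\varepsilon_i),\qquad f_i(t)=2-2\ell_{ii}\,(g_{ii}^{-2}+t)^{-1/2}.$$
In particular, $\|I-GL\|_F^2=\sum_i f_i(0)$. For $t\ge0$,
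$$0<f_i'(t)=\ell_{ii}\,(g_{ii}^{-2}+t)^{-3/2}\le g_{ii}^3\,\ell_{ii},$$
and (2.4) follows from the mean value theorem. □

Now apply the PCG method to each system (2.3), with an SPD preconditioner $M_i$ and an arbitrary initial guess. The arithmetic is exact, and an iteration that reaches the solution stays there. Let $\widetilde H^{(k)}$, $k\ge0$, be the admissible matrix formed from the $k$th iterates, and let $H^{(k)}$ be its Jacobi scaling. Put
$$\widetilde E^{(k)}=\widetilde G-\widetilde H^{(k)},\qquad \varepsilon_i^{(k)}=\bigl(\widetilde E^{(k)}A\widetilde E^{(k)^T}\bigr)_{ii},$$
and, for $J_i\ne\emptyset$,
$$\varkappa_i=\frac{\lambda_{\max}(M_i^{-1}A_i)}{\lambda_{\min}(M_i^{-1}A_i)},\qquad q_i=\frac{\sqrt{\varkappa_i}-1}{\sqrt{\varkappa_i}+1}.$$
(This is the definition of $\varkappa_i$ in [9, (3.25)]. In the statement of [9, Theorem 3.2], $A_i$ is misprinted as $A$.)

**Theorem 2.1** [9, Theorem 3.2]. *Under the above assumptions, for every $k\ge1$,*
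$$\|I-GL\|_F^2\le\|I-H^{(k)}L\|_F^2\le\|I-GL\|_F^2+4\sum_{i:\,J_i\ne\emptyset}g_{ii}^3\,\ell_{ii}\,q_i^{2k}\,\bigl(\widetilde E^{(0)}A\widetilde E^{(0)^T}\bigr)_{ii}. \tag{2.6}$$

*Proof.* If $J_i=\emptyset$, then $\varepsilon_i^{(k)}=0$. Otherwise, $\varepsilon_i^{(k)}$ is the squared $A_i$-norm of the $k$th error for (2.3), and the classical PCG estimate gives
$$\varepsilon_i^{(k)}\le4q_i^{2k}\,\varepsilon_i^{(0)}. \tag{2.7}$$
Substituting this into (2.4) yields (2.6). □

**Remark 2.1.** Estimate (2.7) is also used in [9], where it is quoted without proof. For completeness, we recall its standard derivation (see [6, Secs. 6.11 and 9.2]). If $e$ is the initial error for (2.3), the $k$th PCG error has the least $A_i$-norm among the rows $e\,p(A_iM_i^{-1})$, where $p$ is a polynomial with $\deg p\le k$ and $p(0)=1$. The map $x\mapsto xA_iM_i^{-1}$ is self-adjoint in the $A_i$-inner product. Thus, if $0<a\le b$ are its extreme eigenvalues, every such $p$ gives
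$$\varepsilon_i^{(k)}\le\varepsilon_i^{(0)}\max_{a\le\lambda\le b}p(\lambda)^2 .$$
If $a=b$, take $p(\lambda)=1-\lambda/a$. Otherwise, take
$$p(\lambda)=T_k\Bigl(\frac{b+a-2\lambda}{b-a}\Bigr)\Big/\,T_k\Bigl(\frac{b+a}{b-a}\Bigr),$$
where $T_k$ is the Chebyshev polynomial. On $[a,b]$, the numerator has modulus at most 1. Since $(b+a)/(b-a)=(q_i+q_i^{-1})/2$, the denominator equals $(q_i^k+q_i^{-k})/2\ge q_i^{-k}/2$. This proves (2.7).

**Remark 2.2.** Lemma 2.1 does not depend on how $\widetilde H$ is computed. In particular, if $k_i\ge1$ steps are performed for the $i$th system, the same proof gives (2.6) with $q_i^{2k_i}$ in place of $q_i^{2k}$, as in [9, Remark 3.2].

The next example shows that the factor 4 in (2.6) cannot be replaced by a smaller absolute constant.

**Example 2.1.** Let $A=\operatorname{diag}(1,\varkappa,1)$ with $\varkappa>1$, and let $J_1=J_2=\emptyset$, $J_3=\{1,2\}$, and $M_3=I$. Then $\widetilde G=I$, $GL=I$, $g_{33}=\ell_{33}=1$, and $\varkappa_3=\varkappa$. Start the only local iteration from $\tau(\varkappa,1)$, where $\tau>0$. The initial residual is $-\tau\varkappa(1,1)$, the step length is $2/(\varkappa+1)$, and the first iterate is
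$$\sigma\tau(\varkappa,-1),\qquad\text{where }\ \sigma=\frac{\varkappa-1}{\varkappa+1}.$$
Hence $\varepsilon_3^{(1)}=\sigma^2\varepsilon_3^{(0)}$, and, as $\tau\to0$,
$$\frac{\|I-H^{(1)}L\|_F^2-\|I-GL\|_F^2}{g_{33}^3\,\ell_{33}\,q_3^2\,\varepsilon_3^{(0)}}
=\frac{2-2\bigl(1+\sigma^2\varepsilon_3^{(0)}\bigr)^{-1/2}}{q_3^2\,\varepsilon_3^{(0)}}
\longrightarrow\frac{\sigma^2}{q_3^2}=\frac{(\sqrt\varkappa+1)^4}{(\varkappa+1)^2}.$$
The last expression tends to 4 as $\varkappa\to1$.

## 3. Kaporin's functional and optimal FSAI preconditionings

For an $n\times n$ SPD matrix $B$, Kaporin's functional [4] is
$$\beta(B)=\frac{\operatorname{tr}B}{n}\,(\det B)^{-1/n}.$$
We first obtain [9, Theorem 3.4], with the maximum over the rows replaced by their mean. The product formula in the proof is that of [9, (3.27)].

**Theorem 3.1.** *In the setting of Theorem 2.1, for every $k\ge1$,*
$$1\le\frac{\beta(H^{(k)}AH^{(k)^T})}{\beta(GAG^T)}\le1+\frac4n\sum_{i:\,J_i\ne\emptyset}g_{ii}^2\,q_i^{2k}\,\varepsilon_i^{(0)}.$$

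*Proof.* Both preconditioned matrices have trace $n$. By triangularity and (2.5), the ratio equals
$$\prod_{i=1}^n\bigl(g_{ii}/h_{ii}^{(k)}\bigr)^{2/n}=\prod_{i=1}^n\bigl(1+g_{ii}^2\,\varepsilon_i^{(k)}\bigr)^{1/n}.$$
Every factor is at least 1. The upper bound follows from the arithmetic–geometric mean inequality and (2.7). □

The orthogonality behind (2.5) also gives Theorems 2.1–2.4 of [9] together. Put
$$\delta_i=g_{ii}\ell_{ii},\qquad\delta=\min_i\delta_i,\qquad\Delta=\operatorname{diag}(\delta_1,\dots,\delta_n),\qquad\widehat G=\Delta G.$$
The positive number $\delta_i$ is an entry of the unit vector $G_{i*}L$, so $\delta_i\le1$. The matrix $\widehat G$ is denoted by $G^{(0)}$ in [9], and in that notation $g_{ii}^{(0)}\ell_{ii}=\delta_i^2$.

**Theorem 3.2** [4, 9]. *Let $A$, $S$, and $G$ be as in Sec. 2, and let $X$ range over the matrices of pattern $S$. Then:*

(a) *$G$ minimizes $\|I-XL\|_F$ subject to $\operatorname{diag}(XAX^T)=I$;*

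(b) *$G$ minimizes $\beta(XAX^T)$ over nonsingular $X$;*

(c) *$\widehat G$ is the unique minimizer of $\|I-XL\|_F$ without further constraints, and*
$$\|I-\widehat GL\|_F\le\|I-GL\|_F\le\Bigl(\frac2{1+\delta}\Bigr)^{1/2}\|I-\widehat GL\|_F;$$

(d) *with the eigenvalues in nonincreasing order,*
$$\lambda_j(\widehat GA\widehat G^T)\le\lambda_j(GAG^T)\le\delta^{-2}\lambda_j(\widehat GA\widehat G^T),\qquad j=1,\dots,n.$$

*Proof.* Write $X_{i*}=c_iG_{i*}+w_i$, where $c_i=x_{ii}/g_{ii}$. The row $w_i$ is supported on $J_i$, so (2.2) gives $\|X_{i*}\|_A^2=c_i^2+\|w_i\|_A^2$. Consequently,
$$\|I-XL\|_F^2=\sum_{i=1}^n\bigl(1-2c_i\delta_i+\|X_{i*}\|_A^2\bigr)=\sum_{i=1}^n\bigl(1-\delta_i^2+(c_i-\delta_i)^2+\|w_i\|_A^2\bigr). \tag{3.1}$$

(a) If $\|X_{i*}\|_A=1$, then $c_i\le1$. Thus the first sum in (3.1) is at least $2\sum_i(1-\delta_i)$, which is its value for $X=G$.

(b) We have
$$\frac{\operatorname{tr}XAX^T}{n}\ge\frac1n\sum_{i=1}^n c_i^2\ge\Bigl(\prod_{i=1}^n c_i^2\Bigr)^{1/n}=\Bigl(\frac{\det XAX^T}{\det GAG^T}\Bigr)^{1/n}.$$
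Hence $\beta(XAX^T)\ge(\det GAG^T)^{-1/n}=\beta(GAG^T)$.

(c) The second sum in (3.1) takes its least value $\sum_i(1-\delta_i^2)$ precisely when $c_i=\delta_i$ and $w_i=0$ for all $i$, that is, when $X=\widehat G$. The upper bound follows by summing the inequalities $2(1-\delta_i)\le\frac{2}{1+\delta}(1-\delta_i^2)$.

(d) Put $C=GL$. The matrices $GAG^T$ and $\widehat GA\widehat G^T$ have the same eigenvalues as $C^TC$ and $C^T\Delta^2C$, respectively. In the positive semidefinite order,
$$\delta^2C^TC\preceq C^T\Delta^2C\preceq C^TC,$$
and the assertion follows from the Courant–Fischer theorem. □

## 4. Conclusions and final remarks

The residual bound of [9] has been derived from the Pythagorean theorem, one differentiation, and the classical PCG estimate. The proof also explains the form of the bound. The weight $g_{ii}^3\ell_{ii}$ is the slope $f_i'(0)$ of the squared row residual as a function of the squared local error. The factor $4q_i^{2k}$ comes entirely from the local solver, and Example 2.1 shows that its constant cannot be lowered in general.

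Any other local solver with an error bound in the energy norm can be treated by inserting that bound into Lemma 2.1. Rounding errors in the PCG iteration and the choice of the sparsity pattern have not been considered.
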